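\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathbb M}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\title{The rank of the $k$-halfspace closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-halfspace closure of Basu and Jiang intersects the integer hulls of all relaxations of a polyhedron that are defined by $k$ inequalities. We determine how large $k$ must be for this closure to produce the integer hull of every rational polyhedron in $\R^n$. One round is enough if and only if $k\ge 2^n-n$. A number of rounds depending only on $n$ is enough if and only if $k\ge\phi(n-1)$. Here $\phi(p)$ is the number of facets needed, in the worst case, to enclose an integral lattice-free polytope of $\R^p$ in a rational lattice-free polyhedron. We prove that $\phi(p)=(1-o(1))2^p$, so repetition asymptotically saves a factor of two and no more. With $n$ integer variables and any positive number of continuous ones, the threshold is $\phi(n)$: at or above it the rank is bounded by a function of $n$, and below it the rank can be infinite. These results also give a sharp form of a conjecture of Basu and Jiang on projection closures.
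\end{abstract}

\section{Relaxations with few halfspaces}

Many methods for computing the integer hull $P_I=\conv(P\cap\Z^n)$ of a rational polyhedron follow one plan: replace $P$ by simple relaxations, intersect their integer hulls, and repeat. Chv\'atal~\cite{chv} used single halfspaces as relaxations. Gomory~\cite{gom} used simplicial cones, whose integer hulls are the {\it corner polyhedra}. Halfspaces reach $P_I$ after finitely many rounds, but already in the plane the number of rounds can be arbitrarily large~\cite[Chapter 23]{sch}. At the other extreme, the following theorem shows that relaxations with $2^n$ inequalities need no repetition.

\begin{theorem}[Doignon, Bell, Scarf \cite{doi,bell77,scarf}]\label{thm:doignon}
If finitely many convex sets in $\R^n$ have no common integer point, then some subfamily of at most $2^n$ of them has none.
\end{theorem}

To see the connection, apply the theorem to the constraints of $P$ together with the complement of a halfspace containing $P_I$.

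\paragraph{The $k$-halfspace closure.} Basu and Jiang~\cite{bj} introduced a family of closures that interpolates between these extremes. We state their definition for arbitrary sets, so that it can be iterated without any assumption of polyhedrality. We also allow continuous variables.

\begin{definition}
Let $\M=\Z^n\times\R^d$, with $n\geq 1$ and $d\ge0$. For $C\subseteq\R^{n+d}$ write $C_I=\conv(C\cap\M)$. The {\it $k$-halfspace closure} of $C$ is
$$\HH_k(C)=\bigcap_{\substack{Q\supseteq C\textrm{ defined by at most }k\\ \textrm{rational linear inequalities}}}Q_I .$$
For a rational polyhedron $P$, let $\HH_k^t(P)$ be the result of $t$ applications of $\HH_k$. Let $\rank_k(P)$ be the least $t$ with $\HH_k^t(P)=P_I$, or $\infty$ if there is none.
\end{definition}

Basu and Jiang studied the case $d=0$, $k=2$. They proved that $\HH_2(P)$ is a polyhedron lying between the first and second split closures of $P$. They also reproved a theorem of Bell~\cite{bell74}: in the plane, the integer hulls of the pairs of constraints of $P$ intersect in $P_I$. So in the plane, passing from one halfspace to two brings the rank from unbounded down to one. In higher dimensions this suggests two questions.

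\begin{enumerate}
\item For which $k$ is $\rank_k(P)\le1$ for every $P$?
\item For which $k$ is $\rank_k(P)$ bounded by a function of $n$, independently of the data?
\end{enumerate}

The first question is answered by an extension of Bell's theorem to all dimensions.

\begin{theorem}\label{thm:one}
Let $d=0$ and $n\ge2$. For any convex sets $C_1,\dots,C_m\subseteq\R^n$,
\begin{equation}\label{eq:helly}
(C_1\cap\dots\cap C_m)_I=\bigcap_{|J|\le 2^n-n}\Big(\bigcap_{i\in J}C_i\Big)_I .
\end{equation}
Moreover, $\HH_k(P)=P_I$ for all rational polyhedra $P\subseteq\R^n$ if and only if $k\ge 2^n-n$.
\end{theorem}

The answer to the second question is a geometric quantity.

\begin{definition}
A closed convex set in $\R^p$ is {\it lattice-free} if it is full-dimensional and has no integer point in its interior. For a lattice-free polytope $F$ with integer vertices, let $\phi(F)$ be the least number of facets of a rational lattice-free polyhedron containing $F$. Let $\phi(p)$ be the maximum of $\phi(F)$ over all such $F\subseteq\R^p$.
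\end{definition}

The following is our main result.

\begin{theorem}\label{thm:main}
There is a function $t(n)$ with the following properties.
\begin{enumerate}
\item Let $d=0$ and $n\ge2$. If $k\ge\phi(n-1)$, then $\rank_k(P)\le t(n)$ for every rational polyhedron $P$. If $k<\phi(n-1)$, then $\rank_k$ is unbounded on rational polytopes in $\R^n$.
\item Let $d\ge1$. If $k\ge\phi(n)$, then $\rank_k(P)\le t(n)$ for every rational polyhedron $P$. If $k<\phi(n)$, then $\rank_k(P)=\infty$ for some rational polytope $P$.
\item Let $d=0$ and fix $n$ and $k$ with $n\le k<\phi(n-1)$. The largest value of $\rank_k(P)$, over polyhedra defined by integer data of absolute value at most $\Delta$, is $\Theta(\log\Delta)$.
\end{enumerate}
\end{theorem}

We also determine the growth of the threshold. The three small values below follow from known classifications.

\begin{theorem}\label{thm:phi}
We have $\phi(1)=2$, $\phi(2)=3$, $\phi(3)=6$, and $2^{p-1}+1\le\phi(p)\le2^p$ for every $p\geq 1$. As $p\to\infty$,
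$$\phi(p)=(1-o(1))\,2^p .$$
\end{theorem}

For pure integer programs, the least sufficient values of $k$ are therefore as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $n=2$ & $n=3$ & $n=4$ & $n\to\infty$\\ \hline
one round & 2 & 5 & 12 & $2^n-n$\\
boundedly many rounds & 2 & 3 & 6 & $(\frac12-o(1))2^n$
\end{tabular}
\end{center}

\paragraph{A comparison with the projection closure.} For $d=0$ and $r\le n$, Basu and Jiang also consider the closure
$$\PP_r(P)=\bigcap_T T^{-1}\big((TP)_I\big),$$
where $T$ ranges over the linear maps $\R^n\to\R^r$ with $T(\Z^n)=\Z^r$. It equals $\HH_r(P)$ for $r\le2$. They conjecture that the two closures differ whenever $n\ge r\ge3$~\cite[Conjecture 2]{bj}, and they discuss the case $n=r$ using Bell's work on corner polyhedra. Our theorems prove the conjecture and measure the difference.

\begin{corollary}\label{cor:proj}
Let $d=0$ and $n\ge r\ge2$.
\begin{enumerate}
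\item $\HH_k(P)\subseteq\PP_r(P)$ for all rational polyhedra $P\subseteq\R^n$ if and only if $k\ge2^r-r$.
\item There is a $t$ such that $\HH^t_k(P)\subseteq\PP_r(P)$ for all such $P$ if and only if $k\ge\phi(r-1)$. In that case $t$ can be chosen to depend only on $r$.
\end{enumerate}
\end{corollary}

Thus $\HH_3$ is weaker than $\PP_3$, but a fixed number of rounds makes up for it in every dimension. For $r\ge4$, no fixed number of rounds of $\HH_r$ is as strong as one round of $\PP_r$.

\paragraph{Corner polyhedra and lattice-free cuts.} A corner relaxation in $\R^{n+d}$ has $n+d$ inequalities. Hence, even if all cuts from all corner polyhedra are added in each round, the number of rounds is unbounded for $\M=\Z^4$ and can be infinite for $\M=\Z^3\times\R$.

The closest earlier work is that of Del Pia and Weismantel~\cite{dpw}; see also~\cite{dp}. They show that disjunctions from integral lattice-free polyhedra reach the mixed-integer hull in finitely many rounds, where the number of rounds depends on the instance. Together with Proposition~\ref{prop:basic} below, this gives finiteness of the rank in part 2 of Theorem~\ref{thm:main}. Our induction on tilted inequalities is modeled on theirs. The additional work lies in obtaining a bound independent of the data, and in lowering the threshold by one dimension in the pure integer case.

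Our rank lower bounds use the pyramids of Cook, Kannan and Schrijver~\cite{cks}. Related examples appear in~\cite{dp,cddf,dgm}. Averkov, Basu and Paat~\cite{abp} found a facet threshold for a different problem, the approximation of corner polyhedra by one round of intersection cuts. They too combine flatness with the replacement of a truncated cone by a pyramid, as we do in Lemma~\ref{lem:isolate}.

\section{Proof of Theorem~\ref{thm:one}}

The proof of \eqref{eq:helly} refines the enlargement and parity argument behind Theorem~\ref{thm:doignon}. The gain comes from a facet of the integer hull, whose points occupy parity classes of their own.

\begin{proof}[Proof of \eqref{eq:helly}]
The inclusion $\subseteq$ is clear. Let $x\notin(C_1\cap\dots\cap C_m)_I$, and discard sets until the family is minimal with this property. We must show $m\le2^n-n$, and may assume $m\ge2$. For each $i$, the point $x$ is a convex combination of finitely many integer points of $\bigcap_{j\ne i}C_j$. Let $Z$ be the set of integer points in a box containing all these points.

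Call $X\subseteq Z$ {\it closed} if $\conv(X)\cap\Z^n=X$. Choose an inclusionwise maximal tuple of closed sets $X_i\supseteq C_i\cap Z$ such that $X:=X_1\cap\dots\cap X_m$ satisfies $x\notin\conv(X)$. By the choice of $Z$, no $X_i$ equals $Z$. Choose $v_i\in Z\setminus X_i$ so that $\conv(X_i\cup\{v_i\})$ has as few integer points as possible. Since $v_i$ is a vertex of this polytope, any other integer point of it outside $X_i$ would be a better choice. So $X_i\cup\{v_i\}$ is closed, and maximality gives
$$v_i\in X_j\quad\textrm{for all } j\ne i,\qquad\qquad x\in\conv(X\cup\{v_i\}).$$
In particular the $v_i$ are distinct, and hence $X\ne\emptyset$. Moreover, all $v_i$ lie in $A=\aff(X\cup\{x\})$. Let $e=\dim A\ge1$.

The polytope $\conv(X)$ has dimension $e$ or $e-1$. In either case there is an affine function $\ell$ such that $\ell(x)>0$, $\ell\le0$ on $X$, and $X\cap\{\ell=0\}$ has dimension $e-1$. Then $\ell(v_i)>0$ for all $i$. Choose affinely independent $u_1,\dots,u_e\in X\cap\{\ell=0\}$ spanning a simplex of least volume. No two of them are congruent modulo $2$, since their midpoint would give a smaller simplex.

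Suppose some $v_i$ is congruent modulo $2$ to another point $y$ of the list $u_1,\dots,u_e,v_1,\dots,v_m$. Let $z=(v_i+y)/2$. For each $j$, either both $v_i$ and $y$ lie in $X_j$, or one of them is $v_j$ and both lie in the closed set $X_j\cup\{v_j\}$. In both cases $z\in X_j$. So $z\in X$, contradicting $\ell(z)>0$.

The integer points of $A$ fall into at most $2^e$ classes modulo $2$. Therefore $m\le2^e-e\le2^n-n$.
\end{proof}

Applied to the constraints of $P$, this gives $\HH_k(P)=P_I$ for $k\ge2^n-n$. The converse uses a hiding set in the sense of Kaibel and Weltge~\cite{kw}.

\begin{example}
Let $W$ consist of the $2^n$ points $(s,y)$ with $s\in\{0,1\}^{n-1}$ and
$$y-\max\{0,\,s_1+\dots+s_{n-1}-1\}\in\{0,1\}.$$
Let $U$ be the set of the $n$ affinely independent points of $W$ with $y=0$. Let $v_1,\dots,v_m$ be the other $m=2^n-n$ points. Define $P$ as the convex hull of $U$ and all midpoints $(v_i+v_j)/2$ with $i\ne j$.
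\end{example}

\noindent{\bf Claim:} $\HH_k(P)\ne P_I$ for $k<m$.

\begin{proof}
Projecting onto the cube $[0,1]^{n-1}$ shows that the integer points of $\conv(W)$ are exactly the points of $W$, and that each is a vertex. Hence $P_I=\conv(U)$. A halfspace containing $P$ misses at most one $v_i$, so every relaxation with $k$ inequalities contains some $v_i$. Thus $\HH_k(P)$ contains $\bigcap_i\conv(U\cup\{v_i\})$. This set contains points slightly above the barycenter of $U$.
\end{proof}

\section{Proof of Theorem~\ref{thm:phi}}

We use a theorem of Lov\'asz~\cite{lov,bccz}. Every lattice-free set in $\R^p$ lies in a maximal one. After a unimodular transformation, a maximal one has the form $B\times\R^{p-q}$, where $B\subseteq\R^q$ is a lattice-free polytope with at most $2^q$ facets. A lattice-free polyhedron with an integer point in the relative interior of each facet is maximal.

\begin{lemma}\label{lem:rational}
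Let $F\subseteq\R^p$ be an integral lattice-free polytope. Then $\phi(F)\le2^p$. Moreover, let $B\supseteq F$ be a lattice-free polyhedron, not necessarily rational.
\begin{enumerate}
\item If $B$ is bounded and has $m$ facets, then $\phi(F)\le m$.
\item If $B$ is unbounded, then $\phi(F)\le2^{p-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, write $B=\{g_1\le0,\dots,g_m\le0\}$ and take a box containing $B$ in its interior. Consider the affine functions that are nonpositive on $F$ and nonnegative at those integer points of the box where $g_i\ge0$. They form a rational polyhedral cone containing $g_i$. Replace $g_i$ by a rational member of this cone. If the replacements are close enough, the new polyhedron contains $F$ and misses the boundary of the box. It therefore lies in the box and is lattice-free.

For the other two assertions, enclose $F$, or $B$, in a maximal lattice-free set. Then apply part 1 to the projection of $F$ onto $\R^q$. If $B$ is unbounded, then $q\le p-1$.
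\end{proof}

The asymptotic lower bound comes from a slightly rotated cross-polytope whose vertices are lattice points.

\begin{prop}\label{prop:paley}
$\phi(p)\ge(1-o(1))2^p$.
\end{prop}

\begin{proof}
Apply the map $x\mapsto2x-\mathbf 1$, so that the lattice points become the vectors with odd entries. By the prime number theorem for arithmetic progressions, there is a prime $q\equiv3\pmod4$ with $p\le q=(1+o(1))p$. Paley's $q\times q$ matrix of Legendre symbols $\big(\frac{i-j}q\big)$ is skew-symmetric and has operator norm $\sqrt q$. Let $S$ be a $p\times p$ principal submatrix of it. The off-diagonal entries of $S$ are $\pm1$, and
\begin{equation}\label{eq:norm}
\|Ss\|_2^2\le qp=(1+o(1))p^2\qquad\textrm{for all }s\in\{\pm1\}^p .
\end{equation}
Choose a diagonal matrix $D$ with $D_{ii}\in\{0,1,2,3\}$, with every $p-D_{ii}$ odd, and with trace $3p/2+O(1)$. Put $E=D+S$ and $V=p\,\mathrm{Id}-E$. All entries of $V$ are odd. Define
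$$F=\conv\big(\{\pm1\}^p\cup\{\pm Ve_1,\dots,\pm Ve_p\}\big).$$

Let $s\in\{\pm1\}^p$ and $J\subseteq\{1,\dots,p\}$ with $|J|\ge p-1$. A subscript $J$ denotes a principal submatrix or a subvector. Since $\|E_J\|=O(\sqrt p)$,
$$pV_J^{-1}=\mathrm{Id}+E_J/p+E_J^2/p^2+O(p^{-3/2})$$
in operator norm. Put $\sigma=s_J^TV_J^{-1}s_J$. Skew-symmetry of $S$ gives, uniformly in $s$ and $J$,
\begin{equation}\label{eq:sigma}
p(\sigma-1)=|J|-p+\frac32-\frac{\|S_Js_J\|_2^2}{p^2}+o(1).
\end{equation}
Also, $pV_J^{-1}s_J$ and $pV_J^{-T}s_J$ are within Euclidean distance $O(p^{-1/2})$ of $s_J+S_Js_J/p$ and $s_J-S_Js_J/p$, respectively. So for large $p$:
\begin{equation}\label{eq:signs}
\textrm{if }\|S_Js_J\|_\infty\le0.9p,\textrm{ then }V_J^{-1}s_J\textrm{ and }V_J^{-T}s_J\textrm{ have sign vector }s_J\textrm{ and $1$-norm }\sigma .
\end{equation}

We first show that $F$ is lattice-free. Fix $s$. If $\|Ss\|_\infty\le0.9p$, let $J=\{1,\dots,p\}$. Otherwise let $J$ omit one index $i$ with $|(Ss)_i|>0.9p$; then \eqref{eq:norm} gives $\|S_Js_J\|_2^2\le0.2p^2$. In both cases \eqref{eq:signs} applies, and $\sigma>1$ by \eqref{eq:norm} and \eqref{eq:sigma}.

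Let $a$ be $V_J^{-T}s_J$, padded with a zero if necessary. For $l\in J$ we have $|\langle a,Ve_l\rangle|=1<\|a\|_1$. For $l\notin J$ we have $|\langle a,Ve_l\rangle|\le\|a\|_1$, because the off-diagonal entries of $V$ are $\pm1$. So $\langle a,x\rangle\le\|a\|_1$ is valid for $F$. Every odd vector $z$ with sign vector $s$ has $\langle a,z\rangle\ge\|a\|_1$, and is therefore not interior to $F$.

Call $s$ {\it good} if $\|Ss\|_2^2\ge0.9p^2$ and $\|Ss\|_\infty\le p/2$. For uniformly random $s$, the nonnegative variable $qp-\|Ss\|_2^2$ has mean $qp-p(p-1)=o(p^2)$. By the inequalities of Markov and Hoeffding, there are $(1-o(1))2^p$ good vectors.

Let $s$ be good and let $J$ omit one arbitrary index $i$. Then $\|S_Js_J\|_2^2\ge0.6p^2$ and \eqref{eq:signs} applies, so $0<\sigma<1$. The vector $V_J^{-1}s_J/\sigma$, padded with a zero, has $1$-norm one. Its image under $V$ is a point $x^i\in F$ with $x^i_J=s_J/\sigma$.

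Now let $B\supseteq F$ be a lattice-free polyhedron. The good vector $s$ lies on a facet $\langle a,x\rangle\le b$ of $B$. Since $B$ contains the cube, $b=\langle a,s\rangle=\|a\|_1$. If some $a_i$ were zero, then $\langle a,x^i\rangle=b/\sigma>b$. So $a$ has no zero entry and $s$ is its sign vector. Distinct good vectors thus lie on distinct facets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phi}]
Lemma~\ref{lem:rational} and Proposition~\ref{prop:paley} give the upper bound and the asymptotic formula. For $p\ge2$, let
$$X=\Big\{x\in\R^{p-1}:\sum_i|x_i-\tfrac12|\le\tfrac{p-1}2\Big\}.$$
This cross-polytope is lattice-free, the barycenters of its $2^{p-1}$ facets are integral, and $2X$ is integral. The pyramid with apex $0$ and base $2X\times\{2\}$ is integral and has section $X$ at height $1$. It is lattice-free, and each of its $2^{p-1}+1$ facets has an integer point in its relative interior. So it is maximal, and $\phi(p)\ge2^{p-1}+1$.

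For $p\le3$, every integral lattice-free polytope lies in an integral polyhedron that is a maximal lattice-free set~\cite{akw}. These polyhedra are classified in~\cite{aww}. Up to affine unimodular maps and products with lines, they are $[0,1]$, the triangle $\conv\{0,2e_1,2e_2\}$, seven tetrahedra, two quadrilateral pyramids, two triangular prisms and one parallelepiped. This gives the values $2$, $3$ and $6$.
\end{proof}

\section{Proofs of the upper bounds in Theorem~\ref{thm:main}}

In this section all polyhedra, affine subspaces and affine functions are rational. A number is called {\it bounded} if it is at most a function of $n$ alone. We assume throughout that
\begin{equation}\label{eq:standing}
k\ge n\ge2\ \textrm{ if }d=0,\qquad\qquad k\ge n+1\ \textrm{ if }d\ge1 .
\end{equation}

\begin{definition}
The {\it cap} of an affine function $\ell$ on a polyhedron $P$ is $\{x\in P:\ell(x)>0\}$. The inequality $\ell\le0$ is an {\it $m$-cut} for $P$ if it holds on $Q\cap\M$ for some $Q\supseteq P$ defined by at most $m$ inequalities. A {\it round} adds finitely many $k$-cuts to the current polyhedron. An inequality is {\it derived} when it becomes valid for the current polyhedron.
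\end{definition}

Since $\HH_k$ is monotone, an inequality derived from $P$ in $t$ rounds is valid for $\HH^t_k(P)$. Rounds do not change $P\cap\M$. A derivation from $P$ also works for any smaller polyhedron. So we may run finitely many derivations in parallel, and we may forget cuts. By an {\it open halfspace} we mean a set $\{g<0\}$ with $g$ affine, possibly constant.

\begin{prop}\label{prop:basic}
Let $P$ be a polyhedron, let $\ell,g,\psi$ be affine functions, and let $K$ be the cap of $\ell$ on $P$.
\begin{enumerate}
\item Suppose an affine subspace $A$ meets $P$ and $g\le\psi$ on $P\cap A$. Then some affine function $\tilde g$ agrees with $g$ on $A$ and satisfies $\tilde g\le\psi$ on $P$. We say that $\tilde g$ {\it extends $g$ from $A$}.
\item If $K\ne\emptyset$ and $g<0$ on $K$, then for some $\eps>0$ one of $g\le-\eps$ and $g\le-\eps\ell$ is valid for $P$.
\item If $K$ lies in an intersection of $m$ open halfspaces that contains no point of $\M$, then $\ell\le0$ is an $m$-cut.
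\item Suppose $\ell\le1$ on $P$, $\ell(a)\ge1/4$ for some $a\in P$, and $|g|\le w$ on $K$. Then $|g|\le8w(2-\ell)$ on $P$.
\end{enumerate}
\end{prop}

\begin{proof}
\begin{enumerate}
\item This is linear programming duality: add to $g$ a suitable combination of the equations of $A$.
\item If $P\cap\{g\ge0\}$ is empty, the first alternative holds. Otherwise $\ell\le0$ on this set, so duality gives $\lambda\ge0$ with $\ell+\lambda g\le0$ on $P$. Here $\lambda>0$ because $K\ne\emptyset$.
\item We may assume $K\ne\emptyset$. For each halfspace $\{g<0\}$, part 2 gives a valid inequality which, together with $\ell>0$, implies $g<0$. Let $Q$ be defined by these $m$ inequalities.
\item The bound is clear on $K$. If $x\in P$ and $\ell(x)\le0$, the segment $[a,x]$ meets $\{\ell=0\}$ at a point $a+\theta(x-a)$ with $1/\theta\le1+4|\ell(x)|$. There $|g|\le w$ by continuity. Hence $|g(x)|\le w+2w/\theta\le8w(2-\ell(x))$.\qedhere
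\end{enumerate}
\end{proof}

We will locate caps by nested lattice subspaces, as in Lenstra's algorithm~\cite{len}.

\begin{definition}
A {\it flag} of length $j\ge0$ is a sequence of affine functions $\pi_1,\dots,\pi_j$ that together map $\M$ onto $\Z^j$. We write $A_i=\{\pi_1=\dots=\pi_i=0\}$, with $A_0=\R^{n+d}$, and call $A_j$ the {\it end} of the flag. The flag is {\it thin} for a set $K$ if, for every $i\le j$,
\begin{itemize}
\item $|\pi_i|\le3/4$ on $K\cap A_{i-1}$, and
\item if $K$ meets $A_i$, then $|\pi_i|\le1/10$ on $K\cap A_{i-1}$.
\end{itemize}
\end{definition}

After an affine unimodular change of the integer variables, a flag consists of the first $j$ coordinates. Thinness is preserved by shortening the flag, negating some $\pi_i$, or shrinking $K$.

We use the flatness theorem (see~\cite[Section 18.4]{sch} and~\cite{kl}) in the following form. There is a bounded integer $w_0\geq1$ with this property: if $K$ is a cap and $K\cap A_j$ is nonempty and misses $\M$, then $j<n$, and the flag can be extended by a function $\pi_{j+1}$ with
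\begin{equation}\label{eq:flat}
|\pi_{j+1}|\le w_0\quad\textrm{on }K\cap A_j .
\end{equation}
To obtain this form, project $K\cap A_j$ onto the remaining integer coordinates. Shrink the closure of the projection by the factor $1/2$ about a rational point of its relative interior. The result is a rational polyhedron without integer points, so it has bounded width in some primitive integer direction.

The next lemma isolates the end of a thin flag with only one halfspace per level.

\begin{lemma}\label{lem:isolate}
Let $\pi_1,\dots,\pi_j$, with $j\ge1$, be thin for a cap $K$ that meets $A_{j-1}$. Let $B$ be a convex set with $\pi_j>-1$ on $B\cap A_{j-1}$. Then there are $j$ open halfspaces containing $K$ whose intersection with $B\cap\M$ lies in $A_j$. One of them is $\{\pi_1<1\}$ or $\{-\pi_1<1\}$.
\end{lemma}

\begin{proof}
For $j=1$ take $\{\pi_1<1\}$. Let $j\ge2$, let $K$ be the cap of $\ell$ on $P$, and put $\bar K=P\cap\{\ell\ge0\}$. For $i\le j-1$, the polyhedron $\bar K\cap A_i$ is the closure of $K\cap A_i$. Extend $\pi_j$ from $A_{j-1}$ to a function $f$ with $f\le3/4$ on $\bar K$.

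For at least one choice of sign, there is no $x^\pm\in B\cap A_{j-2}$ with
$$\pm\pi_{j-1}(x^\pm)\ge1\qquad\textrm{and}\qquad f(x^\pm)\pm2\pi_{j-1}(x^\pm)<1 .$$
Indeed, if both points existed, then $f<-1$ on the segment joining them. This segment meets $B\cap A_{j-1}$, where $f=\pi_j>-1$. Negating $\pi_{j-1}$ if necessary, assume that $x^-$ does not exist.

On $\bar K\cap A_{j-2}$ we have $f-2\pi_{j-1}\le19/20$. Extend this function from $A_{j-2}$ to $g$ with $g\le19/20$ on $\bar K$. Then $H=\{g<1\}$ contains $K$. We have $\pi_{j-1}>-1$ on $B\cap H\cap A_{j-2}$, and $|\pi_j|<1$ on $B\cap H\cap A_{j-1}$. The lemma follows by applying the inductive hypothesis to $B\cap H$ and $\pi_1,\dots,\pi_{j-1}$.
\end{proof}

\begin{lemma}\label{lem:thin}
Suppose a flag of length $j$ is thin for the cap $K$ of $\ell$ on $P$, and its end misses $K$. Then $\ell\le0$ is a $(j+1)$-cut. Under \eqref{eq:standing}, it can be derived in at most four rounds.
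\end{lemma}

\begin{proof}
We may assume $K\ne\emptyset$ and, after shortening the flag, that $K$ meets $A_{j-1}$. The convex set $K\cap A_{j-1}$ misses $\{\pi_j=0\}$, so we may assume $\pi_j>0$ on it. Apply part 2 of Proposition~\ref{prop:basic} to $P\cap A_{j-1}$ and $-\pi_j$, and then apply part 1. This extends $-\pi_j$ from $A_{j-1}$ to a function $g$ that is negative on $K$. The halfspace $B=\{g<0\}$ misses $A_j$ and satisfies the hypothesis of Lemma~\ref{lem:isolate}. That lemma and part 3 of Proposition~\ref{prop:basic} show that $\ell\le0$ is a $(j+1)$-cut.

One round therefore suffices unless $d=0$ and $j=k=n$. That case is treated in Appendix~\ref{app:line}.
\end{proof}

We now show that boundedly many rounds reduce any integrality gap by a constant factor. The idea is to lower many perturbations of the objective together. Each perturbation then forces the caps of its neighbors to be thin.

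\begin{lemma}\label{lem:gap}
Suppose $\ell\le1$ on $P$ and $\ell\le0$ on $P\cap\M$. Then $\ell\le3/4$ can be derived in a bounded number of rounds. Consequently, for rational $0<\eps\le1$, the inequality $\ell\le\eps$ can be derived in $O(\log(2/\eps))$ rounds, with a constant depending only on $n$.
\end{lemma}

\begin{proof}
Let $K$ be the cap of $\ell$ on $P$. Call a flag with end $A$ {\it live} if $\ell\ge1/4$ at some point of $P\cap A$. We may assume the empty flag is live. Starting from it, build a tree of flags as follows. At a live flag with end $A$, choose a next function $\pi$ as in \eqref{eq:flat}. The children are the extensions of the flag by $\pi-b$, for integers $|b|\le w_0$. The tree has depth at most $n$, so its size is bounded.

By parts 4 and 1 of Proposition~\ref{prop:basic}, each chosen $\pi$ extends from its subspace $A$ to a function $\tilde\pi\le8w_0(2-\ell)$ on $P$. Let $G$ be the set of all functions $\tilde\pi-b$ with $b\in\frac1{40}\Z$ and $|b|\le w_0$. Then $|G|$ is bounded, and every $g\in G$ satisfies $g\le9w_0(2-\ell)$ on $P$. Put $\lambda=1/(72w_0|G|)$, and for $J\subseteq G$ define
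$$\ell_J=\ell+\lambda\sum_{g\in J}g .$$
On $P$ we have $\ell_J\le(7\ell+2)/8$. So $\ell_J\le9/8$, and $\ell_J>1/2$ implies $\ell>1/4$.

Suppose all inequalities $\ell_J\le c$ are valid for the current polyhedron $P'\subseteq P$, and $c'=c-\lambda/40\ge1/2$. We show that all inequalities $\ell_J\le c'$ can be derived in four more rounds. Fix $J$ and let $K'$ be the cap of $\ell_J-c'$ on $P'$. Comparing $\ell_J$ with $\ell_{J\cup\{g\}}$ and $\ell_{J\setminus\{g\}}$ shows that on $K'$,
$$g<\tfrac1{40}\ \textrm{ for }g\notin J,\qquad\qquad g>-\tfrac1{40}\ \textrm{ for }g\in J .$$
Hence, at each live flag, the values of $\pi$ on $K'\cap A$ differ by at most $1/10$. Otherwise some $b\in\frac1{40}\Z$ would lie between two of these values at distance at least $1/40$ from each, and $g=\tilde\pi-b$ would violate both alternatives.

Now descend the tree. As long as the end $A$ of the current flag meets $K'$, that flag is live. If $\pi$ takes an integer value $b$ on $K'\cap A$, pass to the child given by $\pi-b$. Otherwise use the integer $b$ nearest to one of the values of $\pi$ on $K'\cap A$. We arrive at a flag that is thin for $K'$ and whose end misses $K'$. Lemma~\ref{lem:thin} derives $\ell_J\le c'$.

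Starting from $c=9/8$, a bounded number of these steps reaches $c\le3/4$. Taking $J=\emptyset$ gives the first assertion. The second follows by rescaling and repeating.
\end{proof}

To close the gap exactly, we need the structure of the points of $\M$ at which $\ell\le0$ is almost tight. The next lemma projects along the directions in which the cap is wide, an idea found in~\cite{kl,nz}.

\begin{lemma}\label{lem:structure}
Let $A$ be the end of a flag. Suppose $\max_{P\cap A}\ell=1$ and $\ell\le0$ on $P\cap\M$, and let $K$ be the cap of $\ell$. Then there are functions $\rho=(\rho_1,\dots,\rho_p)$ extending the flag, with $p\ge1$, and rational numbers $W\ge1$ and $0<\eps\le1$, such that the following hold.
\begin{enumerate}
\item $W$ and $1/\eps$ are bounded, and $\|\rho\|_\infty\le W(2-\ell)$ on $P\cap A$.
\item The integral polytope $F=\conv\{\rho(z):z\in P\cap A\cap\M,\ \ell(z)>-\eps\}$ lies in $[-W,W]^p$, and its interior in $\R^p$ contains no integer point.
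\item If $F$ is full-dimensional, then $p<\dim A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $p=1$ and $\rho_1$ given by \eqref{eq:flat}. Suppose we have $\rho$ with $\|\rho\|_\infty\le w$ on $K\cap A$, for a bounded integer $w\ge1$. By part 4 of Proposition~\ref{prop:basic}, $\|\rho\|_\infty\le8w(2-\ell)$ on $P\cap A$. Put $W=24w$.

There are finitely many full-dimensional integral polytopes in $[-W,W]^p$. Choose a rational $\delta\in(0,1]$, depending only on $W$ and $p$, such that each of them contains some cube $y+[-\delta,\delta]^p$, and contains this cube whenever $y$ is one of its interior integer points. Put $\eps=\delta/(6W)$ and define $F$ as in the statement. Then $F\subseteq[-W,W]^p$.

Take $a\in P\cap A$ with $\ell(a)=1$. If $x\in P\cap A$ and $\ell(x)>-\eps$, then $(1-\eps)x+\eps a\in K\cap A$. So $\rho(K\cap A)$ contains $(1-\eps)F+\eps\rho(a)$. Since $2W\eps+\delta\eps\le\delta/2$,
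\begin{equation}\label{eq:cube}
y+[-\delta,\delta]^p\subseteq F\quad\Longrightarrow\quad y+[-\delta/2,\delta/2]^p\subseteq\rho(K\cap A).
\end{equation}
If $F$ is full-dimensional, some $y$ is thus the image of a point of $A$ with $\ell>0$, and also of one with $\ell\le0$. So $\rho$ is not injective on $A$, which gives part 3.

If $F$ has no interior integer point, we are done. Otherwise translate $\rho$ so that this point is $0$. By \eqref{eq:cube}, there are $x_i^\pm\in K\cap A$ with $\rho(x_i^\pm)=\pm(\delta/2)e_i$. The fiber $K_0=K\cap A\cap\{\rho=0\}$ is nonempty and misses $\M$. So \eqref{eq:flat} extends the flag by a further function $\sigma$ with $|\sigma|\le w_0$ on $K_0$. After subtracting integer multiples of the $\rho_i$ from $\sigma$, we may assume $|\sigma(x_i^+)|\le1$ for all $i$. The midpoint of $x_i^+$ and $x_i^-$ lies in $K_0$, so $|\sigma(x_i^-)|\le2w_0+1$.

Let $x\in K\cap A$. Give $x$ weight $1$. For each $i$, give weight $2|\rho_i(x)|/\delta$ to $x_i^-$ if $\rho_i(x)\ge0$, and to $x_i^+$ otherwise. The weights are bounded and the weighted average lies in $K_0$. Hence $|\sigma(x)|$ is bounded. Append $\sigma$ to $\rho$ and repeat. The process stops because a flag has length at most $n$.
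\end{proof}

These lemmas are all we need for the upper bounds.

\begin{proof}[Proof of the upper bounds in parts 1 and 2 of Theorem~\ref{thm:main}]
Put $n'=n-1$ if $d=0$, and $n'=n$ otherwise. Assume $k\ge\phi(n')$. By Theorem~\ref{thm:phi}, $\phi(p+1)\ge\phi(p)+1$ and $\phi(p)\ge p+1$. In particular \eqref{eq:standing} holds.

For an affine function $\ell$, let $N(\ell)=\{z\in P\cap\M:\ell(z)>-1\}$. The {\it integer dimension} of a subset of $\M$ is the affine dimension of its projection onto $\Z^n$, which is $-1$ for the empty set.

\medskip
\noindent{\bf Claim:} Let $-1\le e\le n$. Suppose $\ell\le1$ on $P$, $\ell\le0$ on $P\cap\M$, and $N(\ell)$ has integer dimension at most $e$. Then $\ell\le0$ can be derived in a bounded number of rounds.
\medskip

The case $e=n$ implies the upper bounds. If $P_I=\emptyset$, apply it to the constant $\ell=1$. Otherwise $P_I$ is a rational polyhedron with the same recession cone as $P$~\cite[Chapter 16]{sch}. So each of its defining inequalities $\ell\le0$ can be scaled to satisfy $\ell\le1$ on $P$.

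We prove the claim by induction on $e$. For $e=-1$, apply Lemma~\ref{lem:gap} to $(\ell+1)/2$ with $\eps=1/2$. Now let $e\ge0$ and write $N=N(\ell)$. The inductive hypothesis is used through the following operation.

\medskip
\noindent{\it Tilting.} Let $A$ be an affine subspace with $\emptyset\ne N\subseteq A$. Let $g$ be an affine function such that
\begin{itemize}
\item $g\le w(2-\ell)$ on $P\cap A$, for a bounded integer $w\ge1$;
\item $g\le0$ on $N$, and $\{z\in N:g(z)>-1\}$ has integer dimension less than $e$.
\end{itemize}
Then $g$ extends from $A$ to a function $\tilde g$ which, after a bounded number of rounds, is negative on the cap of $\ell$.

To see this, choose the extension so that $\tilde g\le w(2-\ell)$ on $P$, and let $\ell'=4w\ell+\tilde g$. On $P$ we have $\ell'\le w(3\ell+2)\le5w$. On $(P\cap\M)\setminus N$ this gives $\ell'\le-1$, and on $N$ we have $\ell'\le g\le0$. So $\ell'\le0$ on $P\cap\M$, and $N(\ell')$ has integer dimension less than $e$. Derive $\ell'\le1$ by Lemma~\ref{lem:gap}, and then $\ell'\le0$ by induction. Now $\ell>0$ implies $\tilde g<0$.

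\medskip
In the following procedure, $P$ denotes the current polyhedron and $K$ the current cap. We sometimes multiply $\ell$ by a number that is at least $1$. This leaves $K$ unchanged and can only shrink $N$. If $N$ becomes empty, the case $e=-1$ finishes the proof. We maintain the bound $\ell\le1$ on $P$, and a flag $\pi_1,\dots,\pi_j$ that is thin for $K$ and satisfies $N\subseteq A_j$. Initially $j=0$.

\medskip
\noindent{\it Step 1: move the maximum into $A_j$.} If $K$ misses $A_j$, Lemma~\ref{lem:thin} finishes the proof. Otherwise let $\eta=\max_{P\cap A_j}\ell\in(0,1]$. The cap of $\ell-\eta$ lies in $K$ and misses $A_j$, so Lemma~\ref{lem:thin} derives $\ell\le\eta$. Replace $P$ by $P\cap\{\ell\le\eta\}$, and then $\ell$ by $\ell/\eta$. Now $\max_{P\cap A_j}\ell=1$. If $j\ge1$, part 4 of Proposition~\ref{prop:basic} gives $|\pi_j|\le8(2-\ell)$ on $P\cap A_{j-1}$.

\medskip
\noindent{\it Step 2: project the almost tight points.} Apply Lemma~\ref{lem:structure} to $A_j$, obtaining $\rho$, $W$, $\eps$ and $F$. Derive $\ell\le\eps$ by Lemma~\ref{lem:gap}, and replace $\ell$ by $\ell/\eps$. Note that $2-s\le2(2-s/\eps)$ for all $s\le\eps$. So for the new $\ell$ we have $F=\conv\rho(N)$ and
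\begin{equation}\label{eq:bounds}
\|\rho\|_\infty\le2W(2-\ell)\ \textrm{ on }P\cap A_j,\qquad\quad|\pi_j|\le16(2-\ell)\ \textrm{ on }P\cap A_{j-1}\textrm{ if }j\ge1 .
\end{equation}
The polytope $F$ belongs to a finite list depending only on $n$. Thus any number chosen as a function of $F$ alone is bounded.

\medskip
\noindent{\it Step 3: $F$ is not full-dimensional.} Choose an affine function $u$ on $\R^p$, depending only on $F$, that vanishes on $F$ and has a primitive integer gradient. Then $\pi_{j+1}=u\circ\rho$ extends the flag and vanishes on $N$. The two functions $\pm10\pi_{j+1}-1$ equal $-1$ on $N$. By \eqref{eq:bounds}, tilting applies to both, with $A=A_j$. Afterwards $|\pi_{j+1}|<1/10$ on $K\cap A_j$. Return to Step 1 with the longer flag. This can happen at most $n$ times.

\medskip
\noindent{\it Step 4: $F$ is full-dimensional.} Now $F$ is lattice-free. We have $p+j\le n'$, using part 3 of Lemma~\ref{lem:structure} when $d=0$. Choose a lattice-free polyhedron $\{u_1\le0,\dots,u_m\le0\}\supseteq F$ with $m\le\phi(p)$. Here the $u_i$ are nonconstant affine functions with integer coefficients, depending only on $F$. Put $g_i=u_i\circ\rho$.

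On $N$, each $g_i$ is nonpositive, integer-valued and nonconstant. It depends only on the integer variables. Hence $\{z\in N:g_i(z)>-1\}=N\cap\{g_i=0\}$ has integer dimension less than $e$. No point of $\M$ makes all the $g_i$ negative.

If $j=0$, apply tilting to each $g_i$. Then $\ell\le0$ is an $m$-cut by part 3 of Proposition~\ref{prop:basic}, and $m\le k$.

Let $j\ge1$, and let $\gamma$ be the largest $1$-norm of the gradient of a $u_i$. Since $\max_iu_i\ge0$ on $\Z^p$, we have $\max_iu_i\ge-\gamma$ on $\R^p$. Using \eqref{eq:bounds}, extend each $g_i$ from $A_j$ to $f_i$ with $f_i\le w(2-\ell)$ on $P$, where $w$ is bounded. For at least one choice of sign, there is no $x^\pm\in A_{j-1}$ with
$$\pm\pi_j(x^\pm)\ge1\qquad\textrm{and}\qquad f_i(x^\pm)\pm\gamma\pi_j(x^\pm)<0\ \textrm{ for all }i .$$
Otherwise the segment $[x^-,x^+]$ would meet $A_j$ at a point where all $g_i<-\gamma$. Negating $\pi_j$ if necessary, assume that $x^-$ does not exist.

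By \eqref{eq:bounds}, tilting applies to each $f_i-\gamma\pi_j$, with $A=A_{j-1}$. Afterwards $K$ lies in an intersection $B$ of $m$ open halfspaces such that $\pi_j>-1$ on $B\cap A_{j-1}$ and $B\cap A_j\cap\M=\emptyset$. If $K$ now misses $A_j$, Lemma~\ref{lem:thin} finishes the proof. Otherwise Lemma~\ref{lem:isolate} and part 3 of Proposition~\ref{prop:basic} show that $\ell\le0$ is an $(m+j)$-cut. Since
$$m+j\le\phi(p)+j\le\phi(p+j)\le\phi(n')\le k,$$
one more round proves the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in part 3 of Theorem~\ref{thm:main}]
Here \eqref{eq:standing} holds. If $P_I=\emptyset$, apply Lemma~\ref{lem:gap} to $\ell=1$. Otherwise $P_I$ is described by inequalities $\ell\le0$ with integer coefficients of absolute value $\Delta^{O(1)}$~\cite[Corollary 17.1a]{sch}. Each has $\max_P\ell\le\Delta^{O(1)}$ by Cramer's rule. Lemma~\ref{lem:gap} derives $\ell\le1/2$ in $O(\log\Delta)$ rounds, and then $\ell\le0$ is a $1$-cut.
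\end{proof}

\section{Example that shows the thresholds are sharp, and proof of Corollary~\ref{cor:proj}}

\begin{example}
Let $k<\phi(p)$. Let $F\subseteq\R^p$ be an integral lattice-free polytope with $\phi(F)=\phi(p)$, and let $a$ be a rational interior point of $F$. For $h>0$ put
$$P_h=\conv\big((F\times\{0\})\cup\{(a,h)\}\big).$$
The first $p$ coordinates are integer variables. The last coordinate $y$ may be integer or continuous. In both cases $(P_h)_I=F\times\{0\}$, because points of $P_h$ with $y>0$ project into the interior of $F$.
\end{example}

\noindent{\bf Claim:} There are $c,h_0>0$ such that $P_{ch}\subseteq\HH_k(P_h)$ for all $h\ge h_0$. If $y$ is continuous, this holds for all $h>0$.

\begin{proof}
Let $U$ be the set of real affine functions $g$ on $\R^p$ with $g\le0$ on $F$ and $g(a)=-1$. It is compact. For any $g_1,\dots,g_k\in U$, some integer point makes all the $g_i$ negative. Otherwise $\{g_1\le0,\dots,g_k\le0\}$ would be lattice-free, and Lemma~\ref{lem:rational} would give $\phi(F)\le\max\{k,2^{p-1}\}<\phi(p)$.

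By compactness of $U^k$, there are a finite set $Z\subseteq\Z^p$ and a $\delta>0$ such that every such tuple has a point $z\in Z$ with all $g_i(z)\le-\delta$. Choose $\tau\in(0,1)$ so that $a\in\tau z+(1-\tau)F$ for all $z\in Z$.

Let $Q\supseteq P_h$ be defined by $k$ inequalities $g_i(x)+b_iy\le0$. If $g_i(a)=0$, then $g_i=0$ and $b_i\le0$, so the inequality holds whenever $y\ge0$. Scale each of the others so that $g_i\in U$; then $b_i\le1/h$. Hence $Q$ contains $\{z\}\times[0,\delta h]$ for some $z\in Z$. If $y$ is continuous or $h\ge h_0:=1/\delta$, this segment contains a point of $\M$ with $y\ge\delta h/2$. As $Q_I$ also contains $F\times\{0\}$, it contains $P_{ch}$ for $c=\tau\delta/2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
For $d=0$ take $p=n-1$. The claim and the monotonicity of $\HH_k$ give $\rank_k(P_h)=\Omega(\log h)$. For integer $h$, the polytope $P_h$ is defined by integer data of absolute value $O(h)$. This completes parts 1 and 3.

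For $d=1$ take $p=n$. Then $\HH_k^t(P_1)\supseteq P_{c^t}$ for every $t$, so the rank is infinite. For $d>1$, set the additional coordinates to zero and use
\begin{equation}\label{eq:embed}
\HH_k(C\times\{0\})\supseteq\HH_k(C)\times\{0\}.
\end{equation}
This inclusion holds whether the added coordinates are integer or continuous. Indeed, setting them to zero in a relaxation of $C\times\{0\}$ gives a relaxation of $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:proj}]
If $T(\Z^n)=\Z^r$, then $(T^{-1}Q)_I=T^{-1}(Q_I)$ for every $Q\subseteq\R^r$. By induction on $t$,
$$\HH_k^t(P)\subseteq T^{-1}\big(\HH_k^t(TP)\big).$$
Theorems~\ref{thm:one} and~\ref{thm:main}, applied to $TP$, now give both sufficiency statements.

Conversely, suppose $P\subseteq\R^r$ satisfies $\HH^t_k(P)\ne P_I$, and let $P'=P\times\{0\}\subseteq\R^n$. Then $\PP_r(P')\subseteq P_I\times\R^{n-r}$. By \eqref{eq:embed}, $\HH^t_k(P')$ is not contained in this set. The same two theorems therefore give necessity.
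\end{proof}

\section{Future directions}

Theorem~\ref{thm:phi} determines $\phi$ only to first order. A better estimate would say how many halfspaces are saved by repetition in the mixed-integer case.

\begin{question}
Is $2^p-\phi(p)$ bounded by a polynomial in $p$?
\end{question}

Our bound $t(n)$ comes from nested inductions, and we have made no attempt to optimize it. We know of no example that forces it to grow with $n$.

\begin{question}
Can $t(n)$ in Theorem~\ref{thm:main} be taken polynomial in $n$, or even constant?
\end{question}

Finally, \eqref{eq:helly} uses only the given constraints of $P$, whereas the proof of Theorem~\ref{thm:main} uses nonnegative combinations of them. For $n=k=3$, the next question asks whether Gomory's corner polyhedra have bounded rank in $\R^3$.

\begin{question}
Does part 1 of Theorem~\ref{thm:main} remain true if each relaxation must consist of $k$ inequalities from an irredundant description of the current polyhedron?
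\end{question}

\appendix

\section{Thin caps in the pure integer case}\label{app:line}

\begin{proof}[Proof of Lemma~\ref{lem:thin} when $d=0$ and $j=k=n\ge2$]
As in the first part of the proof, $K$ meets the line $L=A_{n-1}$, and $0<\pi_n\le3/4$ on $K\cap L$. So $K\cap L$ lies strictly between two consecutive integer points $u,u'$ of $L$. The part of the lemma already proved, applied to $\pi_1,\dots,\pi_{n-1}$, gives the following.
\begin{equation}\label{eq:star}
\textrm{An inequality whose cap lies in $K$ and misses $L$ is an $n$-cut.}
\end{equation}

Suppose first that $\ell$ is not constant on $L$, say $\ell(u)<\ell(u')$. Let $\eta=\max_{P\cap L}\ell>0$ be attained at $a$. Then $\ell(u)<\eta<\ell(u')$. Apply part 1 of Proposition~\ref{prop:basic} to the closure of $K$. This gives an open halfspace $B\supseteq K$ with $\pi_{n-1}>-1$ on $B\cap A_{n-2}$. Together with Lemma~\ref{lem:isolate}, we obtain $n$ open halfspaces containing $K$ whose common integer points all lie on $L$. We may assume one of them is $\{\pi_1<1\}$.

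Put $f=\ell+\eta(\pi_1-1)$. Then $f(a)=0$. Also $f\le0$ on $P\cap\{\ell=0\}$, since this set lies in the closure of $K$. Following segments from $a$ shows that $f\le0$ on $P\cap\{\ell\le0\}$. On $P\cap L$ we have $f=\ell-\eta\le0$. By \eqref{eq:star}, the first round derives $f\le0$.

Let $Q$ be defined by $f\le0$ and by the $n-1$ inequalities that part 2 of Proposition~\ref{prop:basic} gives for the other halfspaces. An integer point $z\in Q$ with $\ell(z)>0$ lies in all $n$ halfspaces, and hence on $L$. Then $f(z)\le0$ gives $\ell(z)\le\eta$, and so $\ell(z)\le\ell(u)$. The second round therefore derives $\ell\le\max\{0,\ell(u)\}$. The remaining cap misses $L$, and a third round derives $\ell\le0$ by \eqref{eq:star}.

Now suppose $\ell$ has the constant value $\eta>0$ on $L$, so that $P\cap L=K\cap L$. Extend $\pi_n$ from $L$ to $g$ with $g\le1$ on $P$, and put $\ell'=\ell+\eta(g-1)$. Then $\ell'\le\ell$ on $P$, and $\ell'=\eta\pi_n$ on $L$. So the cap of $\ell'$ lies in $K$ and contains $P\cap L$. By the previous case, three rounds derive $\ell'\le0$. The polyhedron then misses $L$, and a fourth round derives $\ell\le0$ by \eqref{eq:star}.
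\end{proof}

\end{document}
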